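# A Short Proof of the Sliding Window Theorem for Mergeable Summaries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Borassi, Epasto, Lattanzi, Vassilvitskii and Zadimoghaddam (PODS 2019) showed how to turn an insertion-only summary into a sliding window algorithm. Their theorem concerns a monotone maximization problem with optimal values in $[m,M]$ that has an $\alpha$-approximate, $(\alpha',\beta)$-mergeable summary of size $s_Z$. It gives a $\min(\alpha',\frac{\alpha\beta}{1+\delta})$-approximation in space $O(s_Z\log_{1+\delta}\frac{M}{\alpha m})$.

We give a short proof that uses no guesses of the optimum. We run an ordinary smooth histogram and, at each merge, save the two summaries that justified it. Correctness then follows from the inequality tested at that merge. Under the same hypotheses and in the same asymptotic space, the ratio improves to $\min(\alpha',\frac{\beta}{1+\delta})$, and the algorithm need not know $m$, $M$ or $\alpha$. The same two-line lemma also proves the original bound for the original algorithm, with a boundary tie repaired.

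## 1 INTRODUCTION

A streaming algorithm reads its input once and remembers little of it. In the sliding window model of Datar et al. [7], it must answer questions about the latest $w$ items only. A summary of the stream then mixes expired items with active ones, and there is usually no way to subtract the expired part.

**Sliding Window Frameworks.** Exponential histograms [7] and smooth histograms [5] overcome this difficulty for functions with additive or smooth structure. Borassi et al. [2] put the requirement on the summary instead. A summary is *mergeable* if the summaries of two consecutive substreams $A$ and $B$ yield a good solution for a window that starts inside $A$, provided that the solution found for $A$ has small value. Their main result [2, Theorem 3.9] is that this property suffices for sliding window maximization.

Their algorithm cuts the stream into blocks separately for each threshold in a geometric grid. The proof establishes six invariants and two lemmas showing that suitable thresholds exist. It then splits on the size of the chosen threshold and examines three positions of the window relative to the blocks.

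**Our Results.** We prove the theorem without thresholds (Theorem 3.5). Suppose we hold a solution inside the window that is almost as valuable as the one found for $A$. If this value is large, the solution is a good answer. If it is small, mergeability applies.

A smooth histogram sees exactly such a pair whenever it merges two buckets. We save the pair and start a new summary for the items that follow. The saved values never change, so no smoothness is needed to keep them comparable. The position of the window requires no case analysis, and single items need no exception.

| Result | Algorithm | Approximation | Must know $m,M,\alpha$ |
|---|---|---|---|
| [2, Theorem 3.9] | thresholds | $\min(\alpha',\frac{\alpha\beta}{1+\delta})$ | yes |
| Theorem 3.5 | histogram | $\min(\alpha',\frac{\beta}{1+\delta})$ | no |
| Theorem 5.1 | thresholds | $\min(\alpha',\frac{\min(\alpha,\beta)}{1+\delta})$ | yes |

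*Table 1: Guarantees for a monotone problem with an $\alpha$-approximate, $(\alpha',\beta)$-mergeable summary. Each algorithm keeps $O(1+\log_{1+\delta}\frac{M}{\alpha m})$ summaries. The first and third rows assume windows of at least two items and optima in $[m,M]$. The second also allows one-item windows and optima equal to zero.*

The theorem in [2] is worded as a statement about one particular algorithm, so we also prove it in that form (Theorem 5.1). We do not treat the separate variant for guess-dependent summaries [2, Theorem 5.4].

**Roadmap.** Section 2 discusses earlier work. Section 3 contains the definitions, the algorithm and the complete proof. Section 4 applies the result to subadditive objectives, and Section 5 returns to the threshold algorithm.

## 2 RELATED WORK

**Threshold methods.** The definitions below are those of [2]. The split between a valuable solution and an application of the composer also comes from their proof, where it is made on a threshold. Guesses of the optimum likewise underlie the later frameworks for clustering and coverage in [3, 9]. We know of no published proof of [2, Theorem 3.9] other than the original.

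**Smooth histograms.** Our merging rule and our count of the buckets are due to Braverman and Ostrovsky [5]. Looking back to the time of a merge is also standard. It is used for submodular maximization by Chen, Nguyen and Zhang [6] and Epasto et al. [8], and for almost-smooth functions by Krauthgamer and Reitblat [11]. These analyses use properties of the objective or of the streaming algorithm to carry the comparison forward to the query time. Here mergeability is applied to the saved state directly.

**Histograms with auxiliary summaries.** Braverman et al. [4] keep summaries between pairs of histogram indices for clustering. Alexandru and Konrad [1] use the state of one histogram run to launch further runs for interval selection. The closest construction we know is the $k$-center algorithm of Giliberti, Hajiaghayi and Monemizadeh [10]. For each guessed radius, it attaches to each pruned gap a scan started at the time of pruning.

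Starting an auxiliary run at a merge is therefore not our idea. Our contribution is the observation that one such run and two saved summaries per bucket prove the general theorem of [2].

## 3 A DIRECT APPROACH TO MAXIMIZATION PROBLEMS

The stream is $x_1,x_2,\dots$, and $n$ is the current time. We write $[a,b]$ for the substream $x_a,\dots,x_b$, which is empty if $a>b$. The window is $W=[s,n]$ with $1\le s\le n$. Concatenation is written $AB$, and $A^j$ is $A$ without its first $j$ items.

**Definition 3.1 (Monotone problem).** Each input $X$ has a set of feasible solutions, and a solution $Y$ has value $f(Y)\ge0$. The largest feasible value is $\mathrm{OPT}(X)$. The problem is *monotone* if a solution feasible for $X$ is feasible for every input containing $X$.

**Definition 3.2 (Approximate summary).** A *summary* $(Z,z)$ encodes an input $X$ as a state $Z(X)$ of at most $s_Z$ words, maintainable under insertions. It decodes this state into a solution $z(Z(X))$ that is feasible for $X$. Put
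$$v(X)=f(z(Z(X))).$$
For $0<\alpha\le1$, the summary is *$\alpha$-approximate* if $v(X)\ge\alpha\,\mathrm{OPT}(X)$ for all $X$.

**Definition 3.3 (Mergeable summary).** For $0<\beta\le1$, the summary is *$(\alpha',\beta)$-mergeable* if there is a *composer* $h$ with the following property. For all inputs $A,B$ and all $0\le j\le|A|$, the solution $z(h(Z(A),Z(B),j))$ is feasible for $A^jB$. Its value is at least $\alpha'\,\mathrm{OPT}(A^jB)$ whenever $v(A)\le\beta\,\mathrm{OPT}(A^jB)$.

As in [2], $B$ may be empty, and space is measured by the stored summaries, with one word for a position or a value. Summaries are deterministic except in Remark 3.7. Fix $\delta>0$ and $0<m\le M$, and let $L=\log_{1+\delta}\frac{M}{\alpha m}$.

The following lemma is our only use of mergeability.

**Lemma 3.4.** *Let $W=A^jB$, and let $Y$ be feasible for $W$ with $v(A)\le(1+\delta)f(Y)$. Then the better of $Y$ and $z(h(Z(A),Z(B),j))$ has value at least $\min(\alpha',\frac{\beta}{1+\delta})\,\mathrm{OPT}(W)$.*

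*Proof.* If $v(A)\le\beta\,\mathrm{OPT}(W)$, the second solution has value at least $\alpha'\,\mathrm{OPT}(W)$. Otherwise $f(Y)\ge\frac{v(A)}{1+\delta}>\frac{\beta}{1+\delta}\mathrm{OPT}(W)$. ∎

Algorithm 1 keeps such $A$, $B$ and $Y$ ready for every possible start of the window. It partitions the positions $1,\dots,n$ into intervals called *buckets*, always numbered from oldest to newest. Bucket $i$ stores its first position $t_i$ and four summaries:

- $R_i=Z([t_i,n])$, which decides when to merge;
- $P_i$ and $S_i$, which are fixed when the bucket is created;
- $Q_i$, which summarizes the items that arrived after the bucket was created.

Write $u_i=f(z(R_i))=v([t_i,n])$. Every assignment below makes a copy.

> **Algorithm 1: A histogram that saves its comparisons.**
>
> *When $x_n$ arrives:*
>
> 1. Insert $x_n$ into every $R_i$ and every $Q_i$.
> 2. Create the bucket $\{n\}$, with $R=P=S=Z(x_n)$ and $Q=Z(\emptyset)$.
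> 3. While $u_i\le(1+\delta)u_{i+2}$ for some $i$, replace buckets $i$ and $i+1$ by a new bucket, their union, with $R=P=R_i$, $S=R_{i+2}$ and $Q=Z(\emptyset)$.
>
> *When queried for $W=[s,n]$:*
>
> 4. For the bucket $i$ containing $s$, return the better of $z(S_i)$ and $z(h(P_i,Q_i,s-t_i))$.

**Theorem 3.5 (Sliding window maximization).** *Let $(Z,z)$ be an $\alpha$-approximate, $(\alpha',\beta)$-mergeable summary for a monotone problem. Suppose that the optimum of every nonempty interval of the stream lies in $\{0\}\cup[m,M]$. Then Algorithm 1 returns a $\min(\alpha',\frac{\beta}{1+\delta})$-approximation for every window, and uses space $O(s_Z(1+L))$.*

*Proof. Approximation.* Consider the bucket containing $s$. Let $t$ be its first position and $\tau$ the time at which it was created. At that time it stored $P=Z([t,\tau])$ and $S=Z([c,\tau])$ for a position $c$ with
$$t\le s\le c\le\tau\qquad\text{and}\qquad v([t,\tau])\le(1+\delta)\,v([c,\tau]).$$
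Indeed, in line 2 all four positions coincide. In line 3, $c$ is the first position after the new bucket, and the inequality is the test of the loop.

Now $Q=Z([\tau+1,n])$, and $z(S)$ is feasible for $W$ because $[c,\tau]\subseteq W$. Apply Lemma 3.4 with $A=[t,\tau]$, $B=[\tau+1,n]$, $j=s-t$ and $Y=z(S)$.

*Space.* If $k$ buckets remain after line 3, then $u_i>(1+\delta)u_{i+2}$ for all $i\le k-2$. Thus $u_1,\dots,u_{k-2}$ are positive, and hence lie in $[\alpha m,M]$. The odd-indexed and the even-indexed ones each decrease by a factor exceeding $1+\delta$ per step, so there are at most $L+1$ of each. Hence $k\le2L+4$, and there is at most one more bucket during an update. ∎

Since $\alpha\le1$, the ratio is at least $\min(\alpha',\frac{\alpha\beta}{1+\delta})$. The space bound is that of [2], where the additive $1$ is left implicit.

**Remark 3.6.** Updates use only $\delta$ and the summary, so the window length may be chosen at query time. An arrival costs $O(1+L)$ insertions and evaluations. There is at most one merge per arrival on average, and a query calls $h$ once.

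**Remark 3.7 (Randomized summaries).** Fix the stream in advance, and suppose that each guarantee in Definitions 3.2 and 3.3 fails with probability at most $p$ on any fixed input. Let all runs that start at the same position use the same coins. Then $Z([a,b])$ is defined for every interval, regardless of which buckets the algorithm keeps.

For a given query, take a union bound over all intervals and all pairs $(t,\tau)$. It shows that the proof above holds except with probability $O(n^2p)$. For a fixed window length $w$, we can start a new copy of the algorithm every $w$ steps and keep it for $2w$ steps. This doubles the space and replaces the bound by $O(w^2p)$.

## 4 AN EXAMPLE APPLICATION

Let $f$ be a nonnegative set function with $f(Y_1\cup Y_2)\le C(f(Y_1)+f(Y_2))$ for some $C\ge1$. The feasible solutions for $X$ are the subsets of $X$ that belong to a fixed downward closed family. This problem is monotone.

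**Corollary 4.1.** *If this problem has an $\alpha$-approximate summary and its nonzero optima lie in $[m,M]$, then it has a $\frac{\alpha}{2C(1+\delta)}$-approximate sliding window algorithm using space $O(s_Z(1+L))$.*

*Proof.* Following [2, Lemma 4.1], let $h$ return $Z(B)$. Splitting an optimal solution for $W=A^jB$ gives $\mathrm{OPT}(W)\le C(\mathrm{OPT}(A)+\mathrm{OPT}(B))$.

Suppose $v(A)\le\frac{\alpha}{2C}\mathrm{OPT}(W)$. Then $\mathrm{OPT}(A)\le\frac1{2C}\mathrm{OPT}(W)$, so $\mathrm{OPT}(B)\ge\frac1{2C}\mathrm{OPT}(W)$ and $v(B)\ge\frac{\alpha}{2C}\mathrm{OPT}(W)$. The summary is therefore $(\frac\alpha{2C},\frac\alpha{2C})$-mergeable, and Theorem 3.5 applies. ∎

The corresponding bound in [2, Corollary 4.2] has $\alpha^2$ in place of $\alpha$. For submodular objectives, a linear dependence on $\alpha$ was already obtained in [6]. The general theorem now recovers it.

## 5 THE THRESHOLD ALGORITHM REVISITED

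Theorem 3.5 does not depend on this section. Here we show that Lemma 3.4 also handles the algorithm of [2], which we first recall.

The thresholds $\lambda$ form a geometric sequence of ratio $1+\delta$, from $\alpha m/(1+\delta)$ to the first term that is at least $M$. Each threshold keeps summaries of two blocks $A_\lambda$ and $B_\lambda$, both initially empty. An arriving item $x$ is appended to $B_\lambda$ if $v(B_\lambda x)\le\lambda$. Otherwise the threshold *restarts*: it saves the summary of $A_\lambda^+=B_\lambda x$, and then sets $A_\lambda\leftarrow B_\lambda$ and $B_\lambda\leftarrow x$.

At a query, let $\lambda^*$ be the largest threshold with $\emptyset\ne A_{\lambda^*}\subseteq W$, and let $A,B$ be the blocks of $\lambda'=(1+\delta)\lambda^*$. The algorithm returns the best of the following solutions:

- $Y=z(Z(A^+_{\lambda^*}))$;
- the composer's solution for $W$ from $Z(A)$ and $Z(B)$, if $W$ meets $A$;
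- $z(Z(B))$, if $W=B$.

The grid in [2] starts at $\alpha m$. If every value equals $\alpha m$, nothing then restarts and $\lambda^*$ is undefined. Our one lower threshold repairs this tie and changes no output that was already defined.

**Theorem 5.1.** *Let $(Z,z)$ be an $\alpha$-approximate, $(\alpha',\beta)$-mergeable summary for a monotone problem. Suppose, as in [2], that $|W|\ge2$ and that every nonempty interval has its optimum in $[m,M]$. Then the threshold algorithm returns a $\min(\alpha',\frac{\min(\alpha,\beta)}{1+\delta})$-approximation, and uses space $O(s_Z(1+L))$.*

*Proof.* There are $O(1+L)$ thresholds with three summaries each. The lowest restarts at every arrival, so its first block is $x_{n-1}\in W$. The highest never restarts. Hence $\lambda^*$ exists and $\lambda'$ is a threshold.

The substream $A^+_{\lambda^*}$ lies in $W$ and caused a restart, so $Y$ is feasible and $\lambda'<(1+\delta)f(Y)$. A block of $\lambda'$ with at least two items passed the test when its last item was appended. Its value under $v$ is therefore less than $(1+\delta)f(Y)$. Note also that $AB$ is a suffix of the stream, and is the whole stream if $A$ is empty.

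If $W$ meets $A$, then by maximality of $\lambda^*$ the block $A$ also has an item before $W$. Thus $W=A^jB$ for some $j$, and $|A|\ge2$, so Lemma 3.4 applies. Otherwise $W\subseteq B$, so $|B|\ge2$ and
$$\alpha\,\mathrm{OPT}(W)\le\alpha\,\mathrm{OPT}(B)\le v(B)<(1+\delta)f(Y).\qquad∎$$

Since $\min(\alpha,\beta)\ge\alpha\beta$, this gives the bound of [2, Theorem 3.9] for the algorithm it describes.

## 6 CONCLUSION

For monotone maximization with a mergeable summary, the comparison that a smooth histogram makes at a merge is all that a later query needs. Saving it removes the thresholds from both the algorithm and the proof, and removes a factor $\alpha$ from the second term of the ratio. We leave open whether a similar argument works for the guess-dependent summaries of [2, Section 5], which save a logarithmic factor of space in submodular maximization.
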